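# Structured Directional Pruning Along the Whole Minimum Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional pruning aims to remove parameters from a neural network without leaving the minimum valley of its training loss. The existing guarantee for the structured solver `AltSDP` is a limit in which the pruning threshold tends to zero, so it ends before any group is removed. We prove a guarantee that covers the pruning itself. On a smooth, possibly curved valley satisfying a transversality condition, `AltSDP` follows a unique path of constant loss and nonincreasing group norm. It does so over any bounded range of thresholds and through any number of changes of the pruning mask. We give a high-probability error bound and show that its order is optimal. The threshold exponent $\mu$ may be any number above $1/2$, or any positive number under interpolation, and the boundary $1/2$ is sharp. For smooth networks with square loss, the geometric conditions hold on the zero-loss set for almost every choice of labels.

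## 1 Introduction

Structured pruning makes a network cheaper to evaluate by deleting whole filters or neurons. Deletion usually raises the training loss, so the network has to be trained again. Directional pruning [2] avoids this by moving only along flat directions of the loss. Li, Liu, Shao, Wang and Geng [1] extended the idea to groups of parameters. Their solver `AltSDP` accumulates stochastic gradients with learning rate $\gamma$ and applies a group soft threshold $\lambda=c\sqrt\gamma\,t^\mu$ at time $t=n\gamma$. Their main theorem [1, Theorem 2] states that for $\mu\in(1/2,1)$, large fixed $t$ and $\gamma\to0$, the output is approximately, in distribution, a groupwise rescaling of the stochastic gradient descent (SGD) iterate.

That theorem leaves the removal of groups unexplained. At fixed $t$ the threshold is of order $\sqrt\gamma$, while the groups have norms of order one. Removing a group takes a time of order $\gamma^{-1/(2\mu)}$. Over that time the flat directions turn, noise accumulates along the valley, and the iterates cross points where the threshold map is not differentiable. In this paper we analyze `AltSDP` on this longer time scale.

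### 1.1 Contributions

We define the *pruning path*, a curve in the minimum valley indexed by the threshold. We prove that it exists for all thresholds and is unique (Theorem 1).

Our main result, Theorem 2, shows that `AltSDP` follows this path. The error up to time $T$ is of order
$$\sqrt{\gamma T}+\sqrt\gamma\,T^{\mu-1},$$
uniformly from $T=1$ to the time at which the threshold reaches any prescribed level. Under interpolation the first term improves to $\sqrt\gamma$. The theorem also bounds the training loss and identifies the groups that are exactly zero.

Finally, we prove a matching lower bound, which also shows that the conclusion can fail for $\mu\le1/2$ (Proposition 2). The upper restriction $\mu<1$ of [1, 2] is not needed.

### 1.2 Related Works

**Directional pruning:** `AltSDP` is the group lasso case of generalized regularized dual averaging, whose weak limits on bounded time intervals were studied by Chao and Cheng [3]. The closest results to ours are [2, Theorem 3.1] and [1, Theorem 2]. Both concern fixed times and give no rate. The idea that $\mu>1/2$ lets the threshold outgrow the noise is from [2, 3].

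**Motion along minimizers:** Slow limits of noisy gradient methods are derived in [5, 6] from Katzenberger's theorem [4]. Gradient flow with small weight decay is treated in [7]. These works use a twice differentiable limit map of the fast flow. Here the fast vector field is only Lipschitz, and its set of rest points has corners where groups are pruned. We use instead the subdivision argument behind the sewing lemma of rough path theory [12, 13].

**Changing mirror maps:** Thresholded accumulation of gradients is also the basis of Bregman training [8]. A deterministic descent inequality for a varying threshold is given in [9]. Flows with differentiable time-dependent mirror potentials are studied in [10]. For affine valleys, our formula for the path is the familiar Bregman projection selected by mirror descent [11].

## 2 Structured Directional Pruning

### 2.1 Structured Pruning

Let $\mathcal G$ partition $\{1,\dots,d\}$ into $m$ groups, and let $w_i$ be the $i$-th group of $w\in\mathbb R^d$. Norms are Euclidean or spectral. The group norm and its proximal map are
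$$R(w)=\sum_{i=1}^m\|w_i\|,\qquad S_\lambda(v)_i=\Big(1-\frac{\lambda}{\|v_i\|}\Big)_+v_i,$$
with $S_\lambda(v)_i=0$ if $v_i=0$. We have $w=S_\lambda(v)$ if and only if $v-w\in\lambda\,\partial R(w)$. Moreover,
$$\|S_\lambda(v)-S_{\lambda'}(v')\|\le\|v-v'\|+\sqrt m\,|\lambda-\lambda'|.\tag{1}$$
If no group of $w$ vanishes, $E_{\mathcal G}(w)=\nabla R(w)$ denotes the vector with groups $w_i/\|w_i\|$.

### 2.2 The Pruning Path: Problem Formulation

Let $\mathcal M$ be a connected manifold of local minimizers of the loss $\ell$, and let $w^\star\in\mathcal M$ be the dense solution. For $z\in\mathcal M$, write $\mathcal P_z$ and $\mathcal N_z$ for the tangent and normal spaces. Write $\Pi_z$ and $Q_z=I-\Pi_z$ for the orthogonal projections onto them.

The point $S_\lambda(w^\star)$ is generally not in $\mathcal M$. We therefore let the vector being thresholded move as $\lambda$ grows, but only in the directions that the loss controls.

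**Definition 1** (Pruning path). A pruning path is a pair of locally Lipschitz curves $\bar v,\bar w:[0,\infty)\to\mathbb R^d$ with $\bar v(0)=w^\star$ and
$$\bar w(\lambda)=S_\lambda(\bar v(\lambda))\in\mathcal M\ \text{ for all }\lambda,\qquad \bar v'(\lambda)\in\mathcal N_{\bar w(\lambda)}\ \text{ for a.e. }\lambda.\tag{2}$$

The loss is constant along $\bar w$. Group $i$ is pruned exactly when $\|\bar v_i(\lambda)\|\le\lambda$.

### 2.3 Difference from the Earlier Formulation

The pruned point of [1, Definition 1 and Theorem 1] is
$$\hat w_i(\lambda)=\Big(1-\frac{\lambda s_i}{\|w_i^\star\|}\Big)_+w^\star_i,\qquad s_i=\Big\langle\frac{w_i^\star}{\|w_i^\star\|},\big(\Pi_{w^\star}E_{\mathcal G}(w^\star)\big)_i\Big\rangle.\tag{3}$$
Definition 1 differs from it in three ways.

- Formula (3) uses only the tangent space at $w^\star$. The path uses the current tangent space.
- Formula (3) keeps moving the surviving groups at their old speeds after a group is removed. It can then leave even an affine valley.
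- Formula (3) only rescales groups. Staying in the valley can require rotating them, already at first order in $\lambda$.

Section 4 illustrates the last two points.

## 3 Algorithm & Theoretical Analysis

### 3.1 Algorithm

Let $Z_1,Z_2,\dots$ be i.i.d. samples or minibatches, and let $\ell(w)=\mathbb Ef(w;Z)$. Put $t_n=n\gamma$. Starting from a fixed $v_0=w_0$ and $\lambda_0=0$, the solver `AltSDP` of [1] is
$$v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}),\qquad \lambda_{n+1}=c\sqrt\gamma\,t_n^\mu,\qquad w_{n+1}=S_{\lambda_{n+1}}(v_{n+1}).$$
Setting all thresholds to zero gives the SGD iterates $w_n^{SGD}$. Let $x(t)$ be the gradient flow $\dot x=-\nabla\ell(x)$ with $x(0)=w_0$, and let $H=\nabla^2\ell$.

### 3.2 Theoretical Analysis

**Assumption 1.** The loss $\ell$ is $C^3$. On every bounded set, $\nabla f(\cdot;Z)$ is bounded and Lipschitz, uniformly in $Z$.

**Assumption 2.** The valley $\mathcal M$ is a closed subset of $\mathbb R^d$ and a connected embedded $C^2$ submanifold of positive codimension. Every $z\in\mathcal M$ satisfies $\nabla\ell(z)=0$, $H(z)\succeq0$ and $\ker H(z)=\mathcal P_z$.

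**Assumption 3.** The flow $x(t)$ converges to a point $w^\star\in\mathcal M$ with no zero group.

**Assumption 4.** For every $z$ in the compact set $K=\{z\in\mathcal M:R(z)\le R(w^\star)\}$, no nonzero vector of $\mathcal N_z$ is supported on the zero groups of $z$.

**Remark 1** (Assumptions 1–3). Assumption 2 is the Morse–Bott condition used in [5, 6, 7]. We ask for more smoothness than [1], and for regularity along the valley, since the iterates travel along it. We do not use Assumption 6 of [1], which requires the group directions to become exactly constant. Nor do we use its Assumption 5. When $w_0=w^\star$, the integral which that assumption requires to be $o(t^\mu)$ has tangential part $ct^\mu\Pi_{w^\star}E_{\mathcal G}(w^\star)$, so the assumption forces the pruning direction to vanish.

**Remark 2** (Assumption 4). This transversality condition says that the surviving groups can correct any small departure from the valley. Proposition 1 verifies it for almost all labels. For thresholds up to $\Lambda$, the proofs work unchanged with $K$ intersected with the closed ball of radius $\sqrt m\Lambda$ about $w^\star$, because $\bar w$ has speed at most $\sqrt m$. Hence Assumption 4 can be dropped when $\sqrt m\Lambda<\min_i\|w_i^\star\|$, which includes the regime of [1].

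**Theorem 1.** *Under Assumptions 1–4 there is exactly one pruning path. It has the following properties.*

1. *For a.e. $\lambda$, $\frac{d}{d\lambda}R(\bar w)\le-\|\bar w'\|^2$ and $\|\bar w'\|\le\sqrt m$.*
2. *As $\lambda\to0$,*
$$\bar w(\lambda)=w^\star-\lambda\Pi_{w^\star}E_{\mathcal G}(w^\star)+O(\lambda^2),\qquad \bar v(\lambda)=w^\star+\lambda Q_{w^\star}E_{\mathcal G}(w^\star)+O(\lambda^2).$$
3. *If $\mathcal M$ is affine, then $\bar w(\lambda)=\arg\min_{w\in\mathcal M}\frac12\|w-w^\star\|^2+\lambda R(w)$. As $\lambda\to\infty$, this converges to the minimizer of $R$ on $\mathcal M$ closest to $w^\star$.*
4. *For any $\mathcal M$, if $\bar w(\lambda)\to w^\infty$ as $\lambda\to\infty$, then $w^\infty$ is stationary for $R$ on $\mathcal M$, that is, $\partial R(w^\infty)\cap\mathcal N_{w^\infty}\ne\emptyset$.*

Set $\sigma=0$ if $\nabla f(z;Z)=0$ for all $z\in\mathcal M$ and all $Z$ (*interpolation*). Set $\sigma=1$ otherwise. Define
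$$T_\Lambda=\Big(\frac{\Lambda}{c\sqrt\gamma}\Big)^{1/\mu},\qquad \varepsilon(T)=\sqrt{\gamma(1+\sigma T)\log(2/\delta)}+\sqrt\gamma\,T^{\mu-1}.$$
Thus $T_\Lambda$ is the time at which the threshold reaches $\Lambda$.

**Theorem 2.** *Let Assumptions 1–4 hold, and fix $c,\Lambda>0$ and $\mu>\sigma/2$. There are $C,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, $\delta\in[\gamma,1/2]$ and $T\in[1,T_\Lambda]$. With probability at least $1-\delta$,*
$$\max_{t_n\le T}\big\|w_n-w_n^{SGD}-\big(\bar w(\lambda_n)-w^\star\big)\big\|\le C\varepsilon(T).\tag{4}$$
*On the same event, whenever $C\log(1/\gamma)\le t_n\le T$,*
$$\|w_n-\bar w(\lambda_n)\|\le\|v_n-\bar v(\lambda_n)\|\le C\varepsilon(T),\tag{5}$$
$$0\le\ell(w_n)-\ell(w^\star)\le C\gamma\big(\sigma\log(1/\gamma)+t_n^{2\mu-2}\big).\tag{6}$$
*At these times, for every group with $\big|\|\bar v_i(\lambda_n)\|-\lambda_n\big|>C\varepsilon(T)$, we have $w_{n,i}=0$ if and only if $\bar w_i(\lambda_n)=0$.*

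The constants depend on the learning problem, $\mathcal G$, $w_0$, $c$, $\mu$ and $\Lambda$. Nothing is assumed about how often, or in what manner, groups vanish and return. Both theorems are proved in the Appendix.

For fixed $\delta$, the error over the full horizon is
$$\varepsilon(T_\Lambda)\asymp\gamma^{\frac12-\frac{\sigma}{4\mu}}+\gamma^{\frac1{2\mu}}.$$
When $\sigma=1$, the first term is diffusion along the valley and the second is the lag behind the moving threshold. For fixed $c$ they balance at $\mu=3/2$, where the error is $\gamma^{1/3}$.

The fixed-time regime follows by dividing (4) by the threshold and using Theorem 1(2).

**Corollary 1.** *Let $n=\lfloor T/\gamma\rfloor$. On the event of Theorem 2,*
$$\Big\|\frac{w_n^{SGD}-w_n}{\lambda_n}-\Pi_{w^\star}E_{\mathcal G}(w^\star)\Big\|\le C\Big(T^{\sigma/2-\mu}\sqrt{\log(2/\delta)}+\frac1T+\lambda_n\Big).$$

For groups of size one, letting $\gamma\to0$ and then $T\to\infty$ recovers the direction factors of [1, 2], now in probability and with a rate. For larger groups, the corollary also gives the rotation that (3) omits.

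## 4 Examples

### 4.1 Smooth Networks

Let $F(w)$ collect the outputs of a network on $N$ training inputs, and let $Y$ collect the labels. Consider the square loss $\ell(w)=\frac1{2N}\|F(w)-Y\|^2$. Cooper [14] used Sard's theorem to show that the zero-loss set is generically a manifold. We apply that argument to all subnetworks at once.

**Proposition 1.** *Let $F$ be $C^\infty$. For Lebesgue-almost every $Y$, each connected component of $F^{-1}(Y)$ satisfies Assumptions 2 and 4.*

*Proof.* For each set $A$ of groups, restrict $F$ to the vectors supported on $A$. By Sard's theorem, almost every $Y$ is a regular value of all these finitely many restrictions. Taking $A=\mathcal G$ shows that $F^{-1}(Y)$ is a closed submanifold with tangent space $\ker DF$. On it, $H=DF^\top DF/N$. This gives Assumption 2.

Now let $A$ be the set of nonzero groups of $z\in F^{-1}(Y)$. The columns of $DF(z)$ indexed by $A$ form a matrix of full row rank. So a normal vector $DF(z)^\top y$ that vanishes on $A$ has $y=0$. ∎

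Theorem 2 therefore applies at any depth and for any grouping, for almost all labels, provided that gradient flow converges to a zero-loss point without zero groups. Here $\sigma=0$, so every $\mu>0$ is allowed. Adding fresh, bounded, centered label noise at each step keeps the same valley and gives $\sigma=1$.

### 4.2 Removal of a Group

Superscripts in parentheses denote coordinates. Take two groups of size one, the valley $w^{(1)}+2w^{(2)}=3$, and $w^\star=(1,1)$. By Theorem 1(3), the path is $(1-2\lambda/5,\,1+\lambda/5)$ for $\lambda\le5/2$. Afterwards it stays at $(0,3/2)$, with $\bar v^{(1)}=5/4+\lambda/2<\lambda$.

At any fixed threshold above $5/2$, Theorem 2 shows that with probability tending to one, `AltSDP` removes the first coordinate exactly and stays near $(0,3/2)$. Formula (3) gives $(0,1+\lambda/5)$, which is outside the valley.

### 4.3 Sharpness

Take $\mathcal G=\{\{1,2\},\{3\}\}$, $w_0=w^\star=(1,1,1)$ and
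$$f(w;Z)=\tfrac12(w^{(1)}-1)^2+\sigma Zw^{(3)},\qquad Z\text{ uniform on }\{-1,1\}.\tag{7}$$
Assumptions 1–4 hold with $\mathcal M=\{w^{(1)}=1\}$.

Here $\Pi_{w^\star}E_{\mathcal G}(w^\star)=(0,1/\sqrt2,1)$, and the first group of $w_n^{SGD}$ is always $(1,1)$. In the limit $\gamma\to0$, then $T\to\infty$, of Corollary 1, the first group of $w_n$ is at distance at least $(1/2-o(1))\lambda_n$ from every multiple of $(1,1)$. So the rescaling formula of [1] does not extend to this example for any choice of factors. The example is excluded there by Assumption 5, as explained in Remark 1.

**Proposition 2.** *Consider (7) with $\sigma\in\{0,1\}$, $c,\mu>0$, $\Lambda=1$ and $T=T_\Lambda$. There is $c_1>0$ such that for small $\gamma$, with probability at least $0.15$, the left side of (4) is at least*
$$c_1\min\Big\{1,\ \sqrt{\gamma(1+\sigma T)}+\sqrt\gamma\,T^{\mu-1}\Big\}.$$
*Thus the order in $\gamma$ of (4) is optimal. If $\sigma=1$ and $\mu\le1/2$, the error does not tend to zero in probability.*

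*Proof.* The first coordinate of the error in (4) is $w_n^{(1)}-1$, which is deterministic. Let $\eta$ be its largest absolute value for $t_n\le T$. We may assume $\eta\le1/2$. Then $v_n^{(1)}\ge w_n^{(1)}\ge1/2$. Also $v_n^{(2)}=1$ and $|v_n^{(1)}-1|\le t_n\eta$. Hence
$$\frac{\lambda_n}{\sqrt5}\le\frac{\lambda_nv_n^{(1)}}{\sqrt{1+(v_n^{(1)})^2}}=v_n^{(1)}-w_n^{(1)}\le(1+t_n)\eta .$$
Taking $n=\lfloor1/\gamma\rfloor$ and $n=\lfloor T/\gamma\rfloor$ shows that $\eta$ is at least a constant times $\sqrt\gamma(1+T^{\mu-1})$. This settles the case $\sigma=0$.

Let $\sigma=1$ and $n=\lfloor T/\gamma\rfloor$. The third coordinates of $v_n$ and $w_n^{SGD}$ both equal $1-B$, where $B=\gamma\sum_{j\le n}Z_j$. The third coordinate of $\bar w(\lambda_n)$ is $1-\lambda_n=O(\gamma/T)$. By the central limit theorem, the probability that $B\ge\sqrt{\gamma T}$ tends to $0.158\ldots$. On that event, the third coordinate of the error is
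$$\min\{B-(1-\lambda_n),\,2\lambda_n\}\ge\min\{\sqrt{\gamma T}/2,\,1\}.$$
Finally, $\gamma T=c^{-1/\mu}\gamma^{1-1/(2\mu)}$ stays bounded away from zero when $\mu\le1/2$. ∎

## 5 Conclusions

We have shown that `AltSDP` stays close to the minimum valley while it removes groups. It follows a unique pruning path, with an error of optimal order, for the full range of exponents in which such a statement holds in general. The results concern smooth losses and small constant learning rates, and we have not tracked how the constants depend on the network size. ReLU networks and the random limit at $\mu=1/2$ remain open.

## Appendix A. Proof of Main Theorems

Fix $\Lambda$. Constants $C$ and the constants in $O(\cdot)$ may change from line to line. They never depend on $\gamma$, $\delta$ or $T$.

### A.1 Geometry Near the Valley

Let $U_\rho=\{w:\operatorname{dist}(w,K)\le\rho\}$. For a small $\rho_0\le1/2$, each $w\in U_{\rho_0}$ has a unique nearest point $\pi(w)$ in $\mathcal M$. This point lies in the compact set $\mathcal M\cap U_1$, where $H$ is uniformly positive definite on normal spaces. After decreasing $\rho_0$, the function $r(w)=\sqrt{\ell(w)-\ell(w^\star)}$ is defined on $U_{\rho_0}$. For $w,w'\in U_{\rho_0}$ and $z,z'\in\mathcal M\cap U_1$, we have:

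- **(G1)** $\|\Pi_z-\Pi_{z'}\|\le C\|z-z'\|$ and $\|Q_z(z'-z)\|\le C\|z'-z\|^2$.
- **(G2)** The quantities $r(w)$, $\|\nabla\ell(w)\|$ and $\|w-\pi(w)\|$ are within constant factors of each other. The function $r$ is $C$-Lipschitz on segments in $U_{\rho_0}$.
- **(G3)** $\|\Pi_z\nabla\ell(w)\|\le C\|w-z\|\,r(w)$.
- **(G4)** $\|Q_{\pi(w)}(w'-w)\|\le C\big(r(w)+r(w')+\|w'-w\|^2\big)$.

Property (G1) holds on compact subsets of any embedded $C^2$ manifold. For (G2), expand $\ell$ and $\nabla\ell$ at $\pi(w)$, and note that $\|\nabla r\|=\|\nabla\ell\|/(2r)$ off $\mathcal M$. The same expansion gives $\Pi_{\pi(w)}\nabla\ell(w)=O(\|w-\pi(w)\|^2)$. Together with (G1) and $\|z-\pi(w)\|\le2\|w-z\|$, this gives (G3). For (G4), apply (G1) to $\pi(w)$ and $\pi(w')$.

The next lemma says that the valley remains attracting after thresholding. It also says that near the valley, a change in $v$ is controlled by its tangential part.

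**Lemma 1.** *There are $\rho,a,h_0\in(0,1]$ such that the following holds whenever $\lambda\in[0,\Lambda]$ and $w=S_\lambda(v)\in U_\rho$.*

*(a) For $0<h\le h_0$, we have $r\big(S_\lambda(v-h\nabla\ell(w))\big)\le(1-ah)\,r(w)$.*

*(b) If $\lambda'\in[0,\Lambda]$, $\|v'-v\|+|\lambda'-\lambda|\le\rho$ and $w'=S_{\lambda'}(v')$, then*
$$\|v'-v\|\le C\big(\|\Pi_{\pi(w)}(v'-v)\|+|\lambda'-\lambda|+r(w)+r(w')\big).$$

*Proof.* By Assumption 4 and compactness, there is $\theta>0$ with
$$\sum_i\|z_i\|\,\|u_i\|^2\ge\theta\|u\|^2\qquad(z\in K,\ u\in\mathcal N_z).\tag{8}$$
Take $\rho\le\rho_0/(3+\sqrt m)$ small. By continuity, $\sum_i\|y_i\|\|u_i\|^2\ge\theta\|u\|^2/2$ whenever $w\in U_\rho$, $\|y-w\|\le\rho$ and $u\in\mathcal N_{\pi(w)}$.

Let $y=S_\lambda(\tilde v)$. The $i$-th Jacobian block of $S_\lambda$ at $\tilde v$ is zero if $\|\tilde v_i\|<\lambda$. If $\|\tilde v_i\|>\lambda$, it is symmetric with eigenvalues between $\|y_i\|/(\|y_i\|+\lambda)$ and $1$.

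For $\|v'-v\|\le\rho$, let $D_i$ be the average of this block along the segment from $v_i$ to $v_i'$. This is well defined because a nonconstant segment meets a sphere at most twice. If $v_i=v_i'$, set $D_i=I$. The block diagonal matrix $D$ satisfies
$$S_\lambda(v')-w=D(v'-v),\qquad 0\preceq D\preceq I,\qquad u^\top Du\ge\kappa\|u\|^2\ \ (u\in\mathcal N_{\pi(w)}).\tag{9}$$
Here $\kappa=\theta/\big(2(R(w^\star)+1+\Lambda)\big)$ does not depend on $\rho$. Below, $\Pi$ and $Q$ are taken at $\pi(w)$.

(a) Put $g=\nabla\ell(w)$ and $v'=v-hg$, with $h_0$ so small that $h_0\|g\|\le\rho$ throughout $U_\rho$. By (G2) and (G3), $\|\Pi g\|\le C\rho\|g\|$. For small $\rho$, it follows that
$$g^\top Dg\ge\kappa\|Qg\|^2-2\|\Pi g\|\|g\|\ge\kappa\|g\|^2/2.$$
For small $h_0$, Taylor's formula gives $\ell(w-hDg)\le\ell(w)-h\kappa\|g\|^2/4$. Now apply (G2).

(b) Put $\Delta=v'-v$. By (9) and (1),
$$\kappa\|Q\Delta\|\le\|QDQ\Delta\|\le\|Q(w'-w)\|+\sqrt m\,|\lambda'-\lambda|+\|\Pi\Delta\|.$$
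Apply (G4), using $\|w'-w\|^2\le C\rho(\|\Delta\|+|\lambda'-\lambda|)$. For small $\rho$, the term $C\rho\|\Delta\|$ is absorbed in the resulting bound for $\|\Delta\|$. ∎

### A.2 Proof of Theorem 1

**Dissipation.** Consider a Lipschitz pair satisfying (2) on an interval. For $\lambda>0$, put $p=(\bar v-\bar w)/\lambda\in\partial R(\bar w)$. The following computations hold for a.e. $\lambda$.

The function $\nu\mapsto R(\bar w(\nu))-\langle p(\lambda),\bar w(\nu)\rangle$ is minimal at $\nu=\lambda$. Hence $(R\circ\bar w)'=\langle p,\bar w'\rangle$. Monotonicity of subdifferentials gives $\langle p_i',\bar w_i'\rangle\ge0$. If $\bar w_i\ne0$, then $p_i=\bar w_i/\|\bar w_i\|$ nearby, so this inner product equals $\|\bar w_i\|\|p_i'\|^2$.

The vector $\bar v'=\bar w'+p+\lambda p'$ is normal, and $\bar w'$ is tangent. Taking their inner product gives
$$-(R\circ\bar w)'=-\langle p,\bar w'\rangle\ge\|\bar w'\|^2+\lambda\sum_i\|\bar w_i\|\|p_i'\|^2.\tag{10}$$
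Since $\|p\|\le\sqrt m$, part 1 follows. In particular, $\bar w$ stays in $K$.

**Existence.** Suppose the path has been constructed up to $\nu_0\in[0,\Lambda)$. For small $\eta>0$, set
$$u_0=\bar v(\nu_0),\qquad \nu_k=\nu_0+k\eta,\qquad y_k=S_{\nu_k}(u_k),\qquad u_{k+1}=u_k-h_0\nabla\ell(y_k).$$
As long as $y_k\in U_\rho$ and $\nu_k\le\Lambda$, Lemma 1(a) and (1) give $r(y_{k+1})\le(1-ah_0)r(y_k)+C\eta$. Since $r(y_0)=0$, we get
$$r(y_k)+\|u_{k+1}-u_k\|+\|y_{k+1}-y_k\|\le C\eta.$$
These bounds therefore persist on a threshold interval of length $\min\{\rho/C,\Lambda-\nu_0\}$, with $C$ independent of $\nu_0$.

By the Arzelà–Ascoli theorem, the linear interpolants of $(\nu_k,u_k)$ have a Lipschitz subsequential limit $\bar v$ as $\eta\to0$. It satisfies $\bar w=S_\lambda(\bar v)\in\mathcal M$. By (G3), $\|\Pi_z(u_{k+1}-u_k)\|\le C\eta\|y_k-z\|$. Take $z=\bar w(\lambda)$, sum over $k$ and pass to the limit. This gives
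$$\|\Pi_{\bar w(\lambda)}(\bar v(\lambda')-\bar v(\lambda))\|\le C|\lambda'-\lambda|^2.\tag{11}$$
Thus (2) holds on the new interval, and by (10) the endpoint is in $K$. Finitely many repetitions reach $\Lambda$. Conversely, (2) and (G1) imply (11) on all of $[0,\Lambda]$.

**Uniqueness.** Suppose a second path $(\tilde v,\tilde w)$ agrees with the first up to $\nu_0<\Lambda$. Put $y=\Pi_{\bar w}(\tilde v-\bar v)$. On a short interval after $\nu_0$, Lemma 1(b) gives $\|\tilde v-\bar v\|\le C\|y\|$. By (2),
$$y'=(\Pi_{\bar w})'(\tilde v-\bar v)+(\Pi_{\bar w}-\Pi_{\tilde w})\tilde v'\quad\text{a.e.}$$
So $\|y'\|\le C\|y\|$, and Gronwall's inequality gives $y=0$. The paths therefore agree on $[0,\Lambda]$. As $\Lambda$ is arbitrary, there is exactly one path on $[0,\infty)$.

**Part 2.** By (11), $\Pi_{w^\star}(\bar v-w^\star)=O(\lambda^2)$. By (G1), $Q_{w^\star}(\bar w-w^\star)=O(\lambda^2)$. No group vanishes for small $\lambda$, so $\bar v-\bar w=\lambda E_{\mathcal G}(w^\star)+O(\lambda^2)$. These three relations give both expansions.

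**Part 3.** The normal space $\mathcal N$ is constant, so $\bar w-w^\star+\lambda p=\bar v-w^\star\in\mathcal N$. This is the optimality condition of the stated strictly convex problem. Let $w^\circ$ be the point of the compact convex set $\arg\min_{\mathcal M}R$ closest to $w^\star$. Comparing objective values gives $\|\bar w-w^\star\|\le\|w^\circ-w^\star\|$ and $R(\bar w)\le R(w^\circ)+O(1/\lambda)$. Hence $\bar w\to w^\circ$.

**Part 4.** By (8), (10) and the boundedness of $\bar w'+p$,
$$\theta\|\bar v'\|^2\le C+2\lambda^2\sum_i\|\bar w_i\|\|p_i'\|^2\le C-2\lambda(R\circ\bar w)'.$$
Here $C$ does not depend on $\Lambda$. So $\int_0^\lambda\|\bar v'\|^2\le C\lambda$ for all $\lambda$. The Cauchy–Schwarz inequality gives
$$\Pi_{w^\infty}(\bar v(\lambda)-w^\star)=\int_0^\lambda(\Pi_{w^\infty}-\Pi_{\bar w})\bar v'=o(\lambda).$$
Thus $\Pi_{w^\infty}p(\lambda)\to0$. Every limit point of the bounded curve $p$ lies in $\partial R(w^\infty)\cap\mathcal N_{w^\infty}$. ∎

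### A.3 The Approach to the Valley

From now on $\gamma$ is sufficiently small, $L=\log(1/\gamma)$ and $\varepsilon=\varepsilon(T)$. Since $\mu>\sigma/2$, $T\le T_\Lambda$ and $\delta\ge\gamma$, there is $c_0>0$ with
$$\varepsilon\le\gamma^{c_0}.\tag{12}$$

Hold the threshold constant after step $\lfloor T/\gamma\rfloor$. This changes none of the iterates in Theorem 2. We use only the following properties of the schedule:
$$0\le\lambda_n\le\lambda_{n+1}\le\Lambda,\qquad\lambda_n\le c\sqrt\gamma\,t_n^\mu,\qquad\lambda_{n+1}-\lambda_n\le C\gamma^{3/2}t_n^{\mu-1}\ \text{ if }t_n\ge1.\tag{13}$$
They also hold for the zero schedule, which is SGD.

The noise $\xi_{n+1}=\nabla f(w_n;Z_{n+1})-\nabla\ell(w_n)$ is a martingale difference. While $w_n$ is in a fixed bounded set, Assumption 1 gives
$$\|\xi_{n+1}\|\le C\big(\sigma+\operatorname{dist}(w_n,\mathcal M)\big).\tag{14}$$
We apply the maximal Azuma–Hoeffding inequality coordinatewise, in the following form. Suppose a martingale in $\mathbb R^d$ starts at zero and has increments bounded by deterministic numbers $a_j$. Then its maximal norm is at most $C\big(\log(2/\delta')\sum_ja_j^2\big)^{1/2}$ with probability at least $1-\delta'$.

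By (G2), $r(x(t))$ eventually decays exponentially, and $\|\dot x\|\le Cr(x)$. Hence $\|x(t)-w^\star\|\le Ce^{-\alpha t}$ for some $\alpha>0$. We take $\alpha$ below the least positive eigenvalue of $H^\star=H(w^\star)$. Put
$$n_0=\lceil L/(\alpha\gamma)\rceil,\qquad T_0=\min\{T,t_{n_0}\},\qquad\varepsilon_0=\varepsilon(T_0).$$
Then $\sqrt\gamma\le\varepsilon_0\le2\varepsilon$ and $\varepsilon_0\le\sqrt\gamma\,L^{C}$.

**Lemma 2.** *With probability at least $1-\delta/8$, for all $n$ with $t_n\le T_0$,*
$$\|v_n-x(t_n)-(\bar v(\lambda_n)-w^\star)\|+\|w_n-x(t_n)-(\bar w(\lambda_n)-w^\star)\|\le C\varepsilon_0.$$

*Proof.* Write $x_n=x(t_n)$ and $p^\star=E_{\mathcal G}(w^\star)$, and take $\Pi,Q$ at $w^\star$. Let $e_n=v_n-x_n-\lambda_nQp^\star$, so that $e_0=0$. Let $\tau_0$ be the first $n$ with $\|e_n\|>\gamma^{2/5}$. In the time range considered, $\lambda_n\le\gamma^{2/5}$.

We have
$$\|v_n-w_n-\lambda_np^\star\|\le C\lambda_n\|v_n-w^\star\|.$$
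Near $w^\star$ this holds because $v_n-w_n=\lambda_nE_{\mathcal G}(v_n)$. Elsewhere it holds because $\|v_n-w_n\|\le\sqrt m\lambda_n$. So for $n<\tau_0$,
$$w_n-x_n=e_n-\lambda_n\Pi p^\star+O(\lambda_ne^{-\alpha t_n}+\gamma^{4/5}).\tag{15}$$

Now expand $\nabla\ell(w_n)$ at $x_n$. Use $H(x_n)=H^\star+O(e^{-\alpha t_n})$, $H^\star\Pi=0$ and $x_{n+1}=x_n-\gamma\nabla\ell(x_n)+O(\gamma^2)$. With $G=I-\gamma H^\star$, we obtain
$$e_{n+1}=Ge_n-(\lambda_{n+1}-\lambda_n)Qp^\star-\gamma\xi_{n+1}+\gamma\,O\big(e^{-\alpha t_n}(\|e_n\|+\lambda_n)+\gamma^{4/5}\big).$$
Here $0\preceq G\preceq I$ and $\|G^kQ\|\le(1-\alpha\gamma)^k$. Unroll this recursion for $n\le\tau_0$ with $t_n\le T_0$. There are three contributions.

- By (13), the threshold increments before time $1$ contribute $O(\sqrt\gamma)$. By the decay of $G^kQ$, the later ones contribute $O(\sqrt\gamma\max\{1,T_0^{\mu-1}\})$.
- By (14), the stopped martingale $\gamma\sum_{j<n\wedge\tau_0}\xi_{j+1}$ has increments at most $C\gamma(\sigma+e^{-\alpha t_j}+\gamma^{2/5})$. Their squares sum to at most $C\gamma(1+\sigma T_0)$. So its maximal norm is at most $C\varepsilon_0$ with probability at least $1-\delta/8$. Summation by parts in an eigenbasis of $G$ gives the same bound for $\gamma\sum_{j<n}G^{n-1-j}\xi_{j+1}$.
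- The remainder terms not involving $e_j$ sum to $O(\sqrt\gamma+\gamma^{4/5}L)=O(\sqrt\gamma)$.

Therefore $\|e_n\|\le C\varepsilon_0+C\gamma\sum_{j<n}e^{-\alpha t_j}\|e_j\|$. Gronwall's inequality gives $\|e_n\|\le C\varepsilon_0<\gamma^{2/5}$. Hence $\tau_0$ is not reached by time $T_0$. The lemma follows from (15) and Theorem 1(2), since $\lambda_ne^{-\alpha t_n}+\lambda_n^2=O(\sqrt\gamma)$. ∎

### A.4 Proof of Theorem 2

If $T\le t_{n_0}$, apply Lemma 2 to `AltSDP` and to SGD and subtract. This gives (4), and the other claims are vacuous for large $C$. So assume $T>t_{n_0}$.

When $\sigma=1$, the iterates can fluctuate by order $\sqrt\gamma$ in each unit of time. For $\mu<1$, these fluctuations add up to an unbounded length by time $T_\Lambda$, which defeats a direct Gronwall argument. We first estimate the motion over short blocks. We then merge the blocks into intervals long enough that the total displacement is bounded.

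**Step 1: blocks and martingales.** Let $h_1\le h_0$ be a constant, to be fixed in Step 2. Put $q=\lfloor h_1/\gamma\rfloor$, $h=q\gamma\in[h_1/2,h_1]$ and $n_k=n_0+kq$. Let $k_*$ be the first $k$ with $t_{n_k}\ge T$, so that $k_*\le CT$. For $k\le k_*$, write
$$V_k=v_{n_k},\qquad W_k=w_{n_k},\qquad\nu_k=\lambda_{n_k},$$
and define the deterministic quantities
$$\zeta=\sigma\sqrt{\gamma L},\qquad\beta_k=\varepsilon_0(1-ah/4)^k+\sqrt\gamma\,t_{n_k}^{\mu-1},\qquad b_k=\zeta+\beta_k.$$
Since $t_{n_k}\ge L/\alpha$ and $L/\alpha\le T\le T_\Lambda$, we have
$$\begin{gathered}(1-ah/4)b_k\le b_{k+1}\le2b_k,\qquad\nu_{k+1}-\nu_k\le C\beta_k,\\ \max_kb_k\le C\varepsilon,\qquad\sum_k\beta_k\le C,\qquad\sum_k\beta_k^2\le C\varepsilon.\end{gathered}\tag{16}$$

Let $\tau$ be the first $n\in[n_0,n_{k_*}]$ at which
$$\|v_n-\bar v(\lambda_n)\|>\rho/4\quad\text{or}\quad r(w_n)>L\,b_{\lfloor(n-n_0)/q\rfloor},\tag{17}$$
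and let $\tau=\infty$ if there is none. For $n_0\le n<\tau$, we have $w_n\in U_{\rho/4}$. Put $P_k=\Pi_{\pi(W_k)}$ if $n_k<\tau$, and $P_k=0$ otherwise. Define the martingales
$$B_n=-\gamma\sum_{n_0\le j<n\wedge\tau}\xi_{j+1},\qquad\Gamma_k=\sum_{l<k}P_l(B_{n_{l+1}}-B_{n_l}).$$

By (14) and (17), each single-step increment in block $k$ is at most $C\gamma(\sigma+Lb_k)$. The squares of these bounds sum to at most $Cb_k^2/L$ over the block. Over all blocks, they sum to at most
$$C\gamma\Big(\sigma T+L^2\sum_k\beta_k^2\Big)\le C\gamma(1+\sigma T),$$
by (12) and (16). The number of pairs of steps is polynomial in $1/\gamma$. So Azuma's inequality and a union bound show that, outside an event of probability $\gamma/8+\delta/8$,
$$\max_{n_k\le n\le n_{k+1}}\|B_n-B_{n_k}\|\le Cb_k,\qquad\|\Gamma_k-\Gamma_j\|^2\le C\sum_{j\le l<k}b_l^2,\qquad\|\Gamma_k\|\le C\varepsilon\tag{18}$$
for all indices in range.

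We work on the intersection of this event with that of Lemma 2. It has probability at least $1-3\delta/8$. Since $\|x(t_{n_0})-w^\star\|\le C\gamma$, on this event
$$\|V_0-\bar v(\nu_0)\|\le C\varepsilon_0,\qquad r(W_0)\le Cb_0,\qquad\tau>n_0.$$
The rest of the argument is deterministic.

**Step 2: distance from the valley.** Let $k<k_*$ and $n_k<\tau$. Put $r_k=r(W_k)$ and $g_k=\nabla\ell(W_k)$. For steps $j<\tau$ in block $k$, (1) and (16) give
$$\|\nabla\ell(w_j)-g_k\|\le C(\|v_j-V_k\|+b_k).$$
By (G2), (18) and Gronwall's inequality,
$$\|v_n-V_k\|\le Chr_k+Cb_k\qquad(n_k\le n\le n_{k+1}\wedge\tau).$$
The right side tends to zero, because $r_k\le Lb_k$. So all points considered here stay in the region where (G1)–(G4) apply.

If $n_{k+1}\le\tau$, it follows that $V_{k+1}=V_k-hg_k+O(h^2r_k+b_k)$. Lemma 1(a), (1) and (G2) now give
$$r_{k+1}\le(1-ah+C_0h^2)r_k+Cb_k.$$
The constant $C_0$ comes only from the Lipschitz bounds and (G2), and does not depend on $h_1$. Fix $h_1$ with $C_0h_1\le a/2$. Induction with the first inequality of (16) gives $r_k\le Cb_k$. Consequently, whenever $n_k<\tau$,
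$$\|v_n-V_k\|+\|w_n-\pi(W_k)\|+r(w_n)\le Cb_k\qquad(n_k\le n\le n_{k+1}\wedge\tau).\tag{19}$$

For $j<k\le k_*$ with $n_k<\tau$, define
$$A_{jk}=P_j(V_k-V_j)-(\Gamma_k-\Gamma_j).$$
By (G3) and (19),
$$\|A_{k,k+1}\|=\Big\|\gamma\sum_{n_k\le n<n_{k+1}}P_k\nabla\ell(w_n)\Big\|\le Cb_k^2.\tag{20}$$

**Step 3: merging blocks.** Set
$$\Omega_{jk}=\zeta^2(k-j)+\Big(\sum_{j\le l<k}\beta_l\Big)^2,\qquad J=\max\{1,\lceil\zeta^2k_*^2\rceil\},\qquad\Theta=\zeta^2k_*+J\sum_l\beta_l^2.$$
For $j<l<k$, we have $\Omega_{jl}+\Omega_{lk}\le\Omega_{jk}$. By the Cauchy–Schwarz inequality, the sum of $\Omega$ over nonoverlapping intervals of length at most $J$ is at most $\Theta$. We claim that
$$(1+\log J)\,\Theta\le C\varepsilon.\tag{21}$$

First, (12) gives $L\zeta^2k_*\le C\sigma\gamma TL^2\le C\varepsilon^2L^2\le C\varepsilon$. If $J=1$, this and (16) prove (21). If $J\ge2$, then $\sigma=1$, $\mu>1/2$ and $J\le2\zeta^2k_*^2$. In that case
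$$k_*\sum_l\beta_l^2\le CT(\varepsilon_0^2+\gamma T^{2\mu-1})\le C(\gamma TL^C+\gamma T^{2\mu})\le C.$$
Hence $\Theta\le C\zeta^2k_*$. Since $\log J\le CL$, (21) follows. By (12), we also have $(1+\log J)\sqrt\Theta\to0$.

Now let $0<k-j\le J$ and $n_k<\tau$. By (16), (18) and (19),
$$(\nu_k-\nu_j)+r_j+r_k+\|\Gamma_k-\Gamma_j\|\le C\sqrt{\Omega_{jk}}.$$
By (17) and the Lipschitz continuity of $\bar v$,
$$\|V_k-V_j\|+(\nu_k-\nu_j)\le\rho/2+C\sqrt\Theta\le\rho.$$
So Lemma 1(b) applies. Together with (1), (G1) and (G2), it gives
$$\|V_k-V_j\|+\|P_k-P_j\|\le C_1\big(\|A_{jk}\|+\sqrt{\Omega_{jk}}\big).\tag{22}$$

We show by induction on $s=0,\dots,\lceil\log_2J\rceil$ that
$$\|A_{jk}\|\le C_2(1+s)\,\Omega_{jk}\qquad\text{if }k-j\le\min\{2^s,J\}.$$
Choose $C_2\ge2C_1^2$ large enough that (20) gives the case $s=0$. For the inductive step, split $[j,k]$ at $l$ into two pieces of length at most $2^{s-1}$. On each piece, $\|A\|\le C_2s\,\Omega\le\sqrt\Omega$, because $C_2s\sqrt\Theta\le1$ for small $\gamma$. The definition of $A$ gives the identity
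$$A_{jk}=A_{jl}+A_{lk}+(P_j-P_l)(V_k-V_l).$$
Using (22) on both pieces, we get
$$\|A_{jk}\|\le C_2s(\Omega_{jl}+\Omega_{lk})+4C_1^2\sqrt{\Omega_{jl}\Omega_{lk}}\le(C_2s+2C_1^2)\,\Omega_{jk}.$$
This completes the induction. Thus, for $0<k-j\le J$ and $n_k<\tau$,
$$\|A_{jk}\|\le C(1+\log J)\,\Omega_{jk},\qquad\|V_k-V_j\|\le C\sqrt{\Omega_{jk}}.\tag{23}$$

**Step 4: comparison with the path.** Put
$$\bar V_k=\bar v(\nu_k),\qquad\bar P_k=\Pi_{\bar w(\nu_k)},\qquad\Delta_k=V_k-\bar V_k,\qquad y_k=\bar P_k\Delta_k.$$
For $n_k<\tau$, apply Lemma 1(b) at $(\bar V_k,\nu_k)$. Also apply (G1), using $\|\pi(W_k)-\bar w(\nu_k)\|\le2\|\Delta_k\|$. This gives
$$\|\Delta_k\|\le C(\|y_k\|+b_k),\qquad\|P_k-\bar P_k\|\le C\|\Delta_k\|.\tag{24}$$

For $0<k-j\le J$ and $n_k<\tau$, we have the identity
$$y_k-y_j-(\Gamma_k-\Gamma_j)=A_{jk}+(\bar P_k-\bar P_j)\Delta_k+(\bar P_j-P_j)(V_k-V_j)-\bar P_j(\bar V_k-\bar V_j).$$
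Here $\|\bar P_k-\bar P_j\|\le C\sqrt{\Omega_{jk}}$ and $\|\Delta_k\|\le\|\Delta_j\|+C\sqrt{\Omega_{jk}}$. By (11), (23) and (24), the right side has norm at most
$$C\sqrt{\Omega_{jk}}\,\|\Delta_j\|+C(1+\log J)\,\Omega_{jk}.\tag{25}$$

Fix $k\le k_*$ with $n_k<\tau$. Partition $[0,k]$ by points $0=k_0<k_1<\cdots$ into intervals of length $J$, except that the last may be shorter. Write $\Omega_l=\Omega_{k_lk_{l+1}}$. Then $\sum_l\Omega_l\le\Theta$. By the choice of $J$,
$$\sum_l\sqrt{\Omega_l}\le\zeta\sqrt{(k_*/J+1)k_*}+\sum_j\beta_j\le1+\sqrt\Theta+C\le C.$$
Sum (25) over the first $l$ intervals, and use (16), (18), (21) and (24). This yields
$$\|\Delta_{k_l}\|\le C\varepsilon+C\sum_{l'<l}\sqrt{\Omega_{l'}}\,\|\Delta_{k_{l'}}\|.$$
Gronwall's inequality gives $\|\Delta_k\|\le C\varepsilon$. By (19) and the Lipschitz continuity of $\bar v$, for $k<k_*$ with $n_k<\tau$,
$$\|v_n-\bar v(\lambda_n)\|\le C\varepsilon\qquad(n_k\le n\le n_{k+1}\wedge\tau).\tag{26}$$

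**Step 5: conclusion.** Suppose $\tau<\infty$. Then $n_k<\tau\le n_{k+1}$ for some $k<k_*$. At $n=\tau$, (26) and (19) rule out both alternatives in (17), because $C\varepsilon<\rho/4$ and $Cb_k<L\min\{b_k,b_{k+1}\}$. Hence $\tau=\infty$.

Now (26) and (1) give (5). The statement about zero groups follows, since $w_{n,i}=0$ exactly when $\|v_{n,i}\|\le\lambda_n$.

For (6), square the bound on $r(w_n)$ in (19). Since $T$ is at most a power of $1/\gamma$, the geometric term in $\beta_k$ is at most $\sqrt\gamma\,t_{n_k}^{\mu-1}$ once $t_{n_k}\ge CL$. This gives (6).

Finally, $\|x(t_n)-w^\star\|\le C\gamma$ for $n\ge n_0$. Combining (26) with Lemma 2 gives
$$\max_{t_n\le T}\|w_n-x(t_n)-(\bar w(\lambda_n)-w^\star)\|\le C\varepsilon$$
with probability at least $1-3\delta/8$. The same bound for the zero schedule reads $\max_{t_n\le T}\|w_n^{SGD}-x(t_n)\|\le C\varepsilon$. Both hold together with probability at least $1-\delta$, and the triangle inequality gives (4). ∎
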